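# Packet Loss Can Speed Up Decentralized Federated Learning Over Wireless Rings: Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized federated learning (DFL) replaces the central server by repeated averaging between neighboring devices. Without retransmission some packets are lost, and the error-free system is usually regarded as the best that a lossy one can approach. We show that it can be beaten by a polynomial factor, and we bound the possible gain. We use the aggregation rule of Yan and Li, in which a lost packet counts as zero, and add one scalar per packet so that each device can rescale its parameters after a communication period. On a ring of $N$ devices with uniform weights, error-free averaging needs order $N^2$ rounds to halve the disagreement. For loss probability $q$ and $K=qN\in[1,N^{3/5}]$, we prove that this number lies between $cN^2K^{-2/3}$ and $CN^2K^{-1/3}$. The acceleration begins exactly at $q\asymp1/N$, and $q=N^{-2/5}$ gives $O(N^{9/5})$ rounds. For each fixed $q\in(0,1/2]$, a suitable doubly stochastic matrix gives $O(N^{5/3})$ rounds. Finally, we construct a convex learning task that the lossy system solves to any fixed accuracy in $O(N^{9/5})$ rounds, while the error-free system needs $\Omega(N^2)$ rounds under every division between training and communication.

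## I. Introduction

In DFL, devices train on their own data and exchange parameters with their neighbors. On a sparse wireless network, much of the communication budget goes into bringing distant devices into agreement. The transmission control protocol (TCP) repeats each packet until it arrives. The user datagram protocol (UDP) avoids that cost but loses some packets. A designer therefore needs to know how these losses change the number of rounds.

Existing analyses treat packet loss as a cost. Yan and Li [1] set the contribution of a lost packet to zero and derive a bound that improves with the delivery probability. By comparing upper bounds, they conclude that TCP gives the better model [1, Corollary 5]. Ye, Liang and Li [2] recover the error-free asymptotic rate over UDP. In the link-failure model of [3], less reliable links push the second eigenvalue of the mean mixing matrix towards one. A second line of work studies push-sum, in which a weight is transmitted with each value [4], [5]. Under packet loss its limit is random [6]. Its asymptotic rate on a fixed network is a gap between two Lyapunov exponents [7], whose dependence on the loss rate is studied numerically for a variant in [8]. These are the closest results to ours, but they do not determine how the consensus time grows with $N$. Without losses, every doubly stochastic matrix on the ring has mixing time $\Omega(N^2)$ [9]. A third line of work concerns directed polymers, which are random paths weighted by products of random nonnegative matrices [10]. Such paths can wander farther than a random walk. The lower and upper bounds $3/5$ and $3/4$ on the wandering exponent go back to [11], [12] and [13], for other models. Sharp results on coalescence and on periodic domains are known for specially structured models [14], [15], which do not include erasures. We know of no earlier proof that packet loss lowers the order of the consensus time on a ring.

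Motivated by this, we ask how far the convergence rate under the aggregation rule of [1] can be improved. Our contributions are as follows.

- We prove that, after one rescaling per communication period, the rule reaches agreement on the ring polynomially faster with losses than without them. The network average is preserved in expectation.
- We prove a lower bound for the same scheme with uniform weights. It limits the gain and shows that $1/N$ is the exact order of the loss probability at which the gain begins.
- We give a learning task on which UDP needs polynomially fewer rounds than TCP, even when retransmissions are free.

Section II describes the model, Section III states the results, and Section IV concludes. All proofs are in the appendices.

## II. System Model and Preliminaries

The devices form the ring $\mathbb Z_N$, one of the three topologies simulated in [1]. Device $i$ has a loss function $F_i:\mathbb R^m\to\mathbb R$, and the goal is to minimize $F=\frac1N\sum_iF_i$. As in [1], each of the $T$ update rounds consists of $\tau_1$ training steps and $\tau_2$ communication rounds.

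### A. Local training model

In update round $t$, device $i$ starts from $\mathbf w_{t,i}$ and applies $\mathbf w\leftarrow\mathbf w-\eta\nabla F_i(\mathbf w)$ a total of $\tau_1$ times. The result is $\tilde{\mathbf w}_{t+1,i}$.

### B. Communication model

For a real parameter $h$, called the tilt, device $i$ gives device $i+d$ the weight

$$\mathbf P_h(i,i+d)=\frac{e^{hd}}{1+2\cosh h},\qquad d\in\{-1,0,1\}.\tag{1}$$

Each $\mathbf P_h$ is doubly stochastic, and $\mathbf P_0$ has the uniform weights $1/3$. A packet arrives with probability $p=1-q$, independently over rounds and directed links. A device never loses its own value.

Let $I_{i,d}$ indicate that device $i$ receives the packet of device $i+d$, with $I_{i,0}=1$. Device $i$ sets $(\mathbf y_i,z_i)=(\tilde{\mathbf w}_{t+1,i},1)$ and performs $\tau_2$ rounds of

$$(\mathbf y_i,z_i)\leftarrow\sum_{d=-1}^{1}\mathbf P_h(i,i+d)\,I_{i,d}\,(\mathbf y_{i+d},z_{i+d}).\tag{2}$$

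It then sets $\mathbf w_{t+1,i}=\mathbf y_i/z_i$.

The recursion for $\mathbf y_i$ is rule (8) of [1]. On its own it shrinks the parameters towards zero, and the push-sum weight $z_i$ [4] undoes this. The scheme uses no acknowledgments. When $q=0$ we have $z_i=1$, so it is the error-free algorithm of [1].

### C. Preliminaries

A period of $n$ communication rounds acts as $\mathbf w_{t+1,i}=\sum_j\mathbf W_n(i,j)\tilde{\mathbf w}_{t+1,j}$. Here $\mathbf W_n$ is a random row-stochastic matrix that is independent of the parameters. By rotation invariance, $\mathbb E\mathbf W_n$ is circulant and hence doubly stochastic. Thus a period preserves the network average in expectation.

*Definition 1 (Consensus time): With $\|\cdot\|_{\rm TV}=\frac12\|\cdot\|_1$, let*

$$\delta(n)=\max_{i,j}\mathbb E\|\mathbf W_n(i,\cdot)-\mathbf W_n(j,\cdot)\|_{\rm TV},\qquad\tau^*(q,h)=\min\{n:\delta(n)\le\tfrac12\}.$$

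Each period of length $\tau^*$ at least halves $\max_{i,j}\mathbb E\|\mathbf w_i-\mathbf w_j\|$ (Appendix C). The following assumptions are needed only for the learning results.

*Assumption 1: Each $F_i$ is convex and differentiable, and $\|\nabla F_i\|\le G$.*

*Assumption 2: All devices start from the same point, at distance at most $R$ from a minimizer $\mathbf w^*$ of $F$.*

Throughout, $K=\max\{qN,1\}$ and $N$ exceeds an absolute constant. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## III. Performance Analysis on Digital Transmission

### A. Convergence rate analysis

Without losses, $\tau^*(0,0)=\Theta(N^2)$. Our first theorem shows that losses reduce this order.

*Theorem 1: Let $1/N\le q\le1/2$.*

*(a) If $K\le N^{2/3}$, the uniform weights satisfy*

$$\tau^*(q,0)\le C\big(N^2K^{-1/3}+K^3\big).\tag{3}$$

*(b) For every $q$ in the stated range, there is a tilt $h=h(N,q)$ with $|h|\le\min\{4,Cq^2\}$ such that*

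$$\tau^*(q,h)\le CN^2K^{-1/3}=CN^{5/3}q^{-1/3}.\tag{4}$$

*Proof:* See Appendix A. ∎

The first term of (3) dominates for $K\le N^{3/5}$, and $q=N^{-2/5}$ gives $O(N^{9/5})$. The tilt alone cannot explain (4), since without losses every $\mathbf P_h$ needs $\Omega(N^2)$ rounds [9].

The gain comes from postponing the normalization. The weight $z_i$ records how many paths have reached device $i$ without a loss. These weights become very uneven, so distant devices end up drawing their parameters from the same few heavy groups of paths. They then agree before ordinary diffusion could have crossed the ring.

*Remark 1:* Suppose the channel has a fixed loss probability $q\in(0,1)$. Sending each packet $r=\lceil\frac25\log N/\log(1/q)\rceil$ times gives an effective loss probability $q^r\asymp N^{-2/5}$. The uniform weights then need $O_q(N^{9/5}\log N)$ transmissions per link.

### B. Limit of the acceleration

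*Theorem 2: If $0\le q\le N^{-2/5}$, then*

$$\tau^*(q,0)\ge cN^2K^{-2/3}.\tag{5}$$

*Proof:* See Appendix B. ∎

Hence, for $1\le qN\le N^{3/5}$, the speed-up over error-free averaging lies between $cK^{1/3}$ and $CK^{2/3}$. The two bounds also determine when it begins.

*Corollary 1: For $q=q(N)\le N^{-2/5}$, we have $\tau^*(q,0)=o(N^2)$ if and only if $qN\to\infty$.*

*Proof:* Combine (3) and (5). ∎

The expected number of packets lost per round in the whole network is $2qN$. In this range, the order of the consensus time therefore changes precisely when that number diverges.

*Remark 2:* Kardar–Parisi–Zhang scaling, with length unit $1/q$ and time unit $1/q^2$, predicts $\tau^*\asymp N^2K^{-1/2}$ (compare [15]). This lies between our bounds, and we do not prove it.

### C. Performance analysis

The value on which the devices agree is random. The next theorem shows that this creates no error floor in learning.

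*Theorem 3: Let Assumptions 1 and 2 hold, and take $\tau_1=1$, $\tau_2=\tau^*(q,h)$ and $\eta=R/(G\sqrt{5T})$. For every device $j$, the average $\hat{\mathbf w}_j=\frac1T\sum_{t=1}^T\mathbf w_{t,j}$ satisfies*

$$\mathbb E[F(\hat{\mathbf w}_j)-F(\mathbf w^*)]\le GR\sqrt{5/T}.\tag{6}$$

*Proof:* See Appendix C. ∎

### D. Performance comparison

We now compare the actual errors of UDP and TCP on one task. Let $m=1$ and $\theta_i=\cos(2\pi i/N)$. Let $F_i(w)=\frac12(w-\theta_i)^2$ on $[-1,1]$, continued by its tangent lines outside this interval. All devices start from $w=1$ and use the uniform weights. Then $w^*=0$, and the assumptions hold with $G=2$ and $R=1$.

*Corollary 2: On this task the following hold.*

*(a) With $q=N^{-2/5}$ and any $\epsilon\in(0,1)$, every device attains expected excess loss at most $\epsilon$ within $CN^{9/5}/\epsilon^2$ communication rounds in total.*

*(b) With $q=0$, consider any schedule of training steps and communication rounds, with learning rates in $[0,1]$ common to all devices. Suppose that at most $N^2/30$ communication rounds are used. Then the excess loss, averaged over devices, is at least $1/18$. This holds for the last iterate and for every weighted time average of the iterates.*

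*Proof:* See Appendix D. ∎

Thus, once the parameters are rescaled, the ordering of TCP and UDP in [1, Corollary 5] cannot be strengthened from upper bounds to true errors. For fixed $\epsilon<1/18$, the lossy system uses fewer rounds by a factor of at least order $N^{1/5}$. No choice of $\tau_1$ and $\tau_2$ in the error-free system closes this gap.

## IV. Conclusions

We have shown that error-free averaging is not a limit for the aggregation rule of [1]. With one additional scalar per packet, random losses shorten the consensus time on a ring by a polynomial factor, and the gain carries over to learning. We have also bounded the gain and located its onset.

The comparison is with plain averaging. Chebyshev acceleration over reliable links needs only $O(N)$ rounds on the ring [16] and remains faster. Our constants are large, and we make no claim for small networks. Three questions remain open: the exact exponent of $K$, an explicit tilt in Theorem 1(b), and whether $h=0$ suffices for fixed $q$.

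## Appendix A: Proof of Theorem 1

Call $\ell=(s,x,d)$, with $d=\pm1$, a link of round $s$, and let $I_\ell$ be its delivery indicator. Define

$$A_s(x,x)=1,\qquad A_s(x,x+d)=e^{hd}I_{(s,x,d)},$$

with all other entries zero. The same indicators are used for every $h$. The $A_s$ are i.i.d. and scalar factors cancel, so $\mathbf W_n$ has the law of $A_1\cdots A_n$ with its rows normalized.

A path is an integer sequence $X_0,\dots,X_n$ with steps in $\{-1,0,1\}$. Its weight is $\prod_sA_s(X_{s-1},X_s)$, with sites read modulo $N$. Let $Z_n(h)$ be the total weight of the paths from $0$, and let $\langle\cdot\rangle_h$ be the corresponding weighted average. Then $f_n=\log Z_n$ is convex and $f_n'(h)=\langle X_n\rangle_h$. By reflection, $f_n(h)$ and $f_n(-h)$ have the same law. For $b>0$, put

$$\nu(h,b)=\limsup_{n\to\infty}\frac1n\mathbb E\big[f_n'(h+b)-f_n'(h-b)\big].$$

Two positive vectors $u_1,u_2$ are *$\Delta$-close* if the numbers $\log(u_1(x)/u_2(x))$ lie in an interval of length $\Delta$. We use three lemmas.

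***Lemma 1:*** *Suppose $\nu(h,b)>0$. With probability at least $1-11N/(n\nu(h,b))$, the rows of $A_1\cdots A_n$ are positive and pairwise $(Nb+\log8)$-close.*

*Proof:* See Appendix E. ∎

***Lemma 2:*** *Let $0<q\le1/2$ and $|h|\le4$, and let $u_1,u_2$ be fixed $\Delta$-close row vectors. The expected total variation distance between the normalizations of $u_1A_1\cdots A_n$ and $u_2A_1\cdots A_n$ is at most $100\Delta\sqrt{N/(qn)}+15/n$.*

*Proof:* See Appendix F. ∎

***Lemma 3:*** *Let $\bar q=K/N$, $\psi(n)=\bar q\sqrt n+\bar q^2n$ and $V(h)=2p\sinh h/(1+2p\cosh h)$. There are absolute constants $q_0,C_1>0$ such that, for $\bar q\le q_0$, $|h|\le1$ and $n\ge1$,*

$$|\mathbb Ef_n'(h)-nV(h)|\le C_1\psi(n),\tag{7}$$

$$\mathbb E|f_n(h)-\mathbb Ef_n(h)|\le C_1\big(\sqrt{\psi(n)}+\bar q\psi(n)\big).\tag{8}$$

*Proof:* See Appendix G. ∎

Suppose that $|h|\le4$, $b\ge1/N$ and $\nu(h,b)\ge b/8$. Apply Lemma 1 to the first $n$ factors. Conditionally on them, apply Lemma 2 to the next $n$ factors. This gives

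$$\delta(2n)\le\frac{88N}{bn}+400Nb\sqrt{\frac N{qn}}+\frac{15}n,$$

and therefore

$$\tau^*(q,h)\le C\big(N/b+N^3b^2/q\big).\tag{9}$$

At $b_0=K^{1/3}/N$, both terms in parentheses equal $N^2K^{-1/3}$.

Put $C_2=\max\{6C_1,q_0^{-2}\}$. Since $p\ge1/2$, we have $V(b)\ge\frac12\tanh b\ge b/3$ on $[0,1]$. Hence (7) and reflection give

$$\nu(0,b)\ge2(b/3-C_1q^2)\ge b/3\qquad\text{if }C_2q^2\le b\le1.\tag{10}$$

For (a), take $b=\max\{b_0,C_2q^2\}$, which is at most $1$ for large $N$. Then (9) gives (3).

For (b), if $C_2q^2\le b_0$, take $h=0$ and $b=b_0$. Otherwise let $H=C_2q^2$ if this is at most $1$, and let $H=4$ if not. We claim that $\nu(0,H)\ge H/8$.

In the first case this follows from (10). In the second, the path that moves right whenever it can, and otherwise stays, shows that $\mathbb Ef_n(4)\ge4pn$. Jensen's inequality gives $\mathbb Ef_n(0)\le n\log(1+2p)\le2pn$. By convexity $\mathbb Ef_n'(4)\ge pn/2$, so $\nu(0,4)\ge p\ge1/2$.

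Now divide $[-H,H]$ into $k=\lfloor H/b_0\rfloor\ge1$ intervals of half-length $b=H/k\in[b_0,2b_0]$. By telescoping, the values $\nu(h,b)$ at their midpoints sum to at least $\nu(0,H)$. One midpoint therefore has $\nu(h,b)\ge b/8$, and (9) gives (4). Finally, $|h|\le H\le\min\{4,4C_2q^2\}$. ∎

## Appendix B: Proof of Theorem 2

For $0<h\le1$, Jensen's inequality gives

$$h\langle|X_n|\rangle_0\le\log\langle e^{hX_n}+e^{-hX_n}\rangle_0\le\log2+\max\{f_n(h),f_n(-h)\}-f_n(0).$$

Write $\psi=\psi(n)$. Integrating (7) and using $V(h)\le h$, we get $\mathbb Ef_n(h)-\mathbb Ef_n(0)\le nh^2/2+C_1h\psi$. By (8) and reflection,

$$\mathbb E\langle|X_n|\rangle_0\le\frac{\log2+2C_1(\sqrt\psi+\bar q\psi)}h+\frac{nh}2+C_1\psi.\tag{11}$$

Fix $\alpha\in(0,1)$ and let $n\le\alpha^2N^2K^{-2/3}$. Since $K\le N^{3/5}$, we have $\psi\le2K^{4/3}\le2N^{4/5}$ and $\bar q\psi\le2K^{2/3}$. Take $h=K^{2/3}/(\alpha N)$, which is at most $1$ for large $N$. The right side of (11) is then at most $C(\alpha N+N^{4/5})$. This is at most $N/25$ for a small absolute $\alpha$ and large $N$.

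Let $\mathcal A$ be the set of devices at distance less than $N/5$ from $0$. Markov's inequality and rotation invariance give

$$\mathbb E\mathbf W_n(0,\mathcal A)\ge\tfrac45,\qquad\mathbb E\mathbf W_n(\lfloor N/2\rfloor,\mathcal A)\le\tfrac15.$$

Thus $\delta(n)\ge3/5$ for every such $n$. ∎

## Appendix C: Proof of Theorem 3

An optimal coupling of rows $i$ and $j$ of $\mathbf W_{\tau_2}$ writes $\mathbf w_{t+1,i}-\mathbf w_{t+1,j}$ as a nonnegative combination of differences $\tilde{\mathbf w}_{t+1,k}-\tilde{\mathbf w}_{t+1,l}$. The coefficients are independent of these differences, and their sum is the total variation distance between the rows. A period therefore multiplies the largest expected pairwise distance by at most $\delta(\tau_2)\le1/2$.

Let $d_t=\max_{i,j}\mathbb E\|\mathbf w_{t,i}-\mathbf w_{t,j}\|$. Then $d_1=0$ and $d_{t+1}\le\frac12(d_t+2\eta G)$, so $d_t\le2\eta G$.

Let $\Phi_t=\frac1N\sum_i\mathbb E\|\mathbf w_{t,i}-\mathbf w^*\|^2$. By Jensen's inequality and the double stochasticity of $\mathbb E\mathbf W_{\tau_2}$, communication does not increase this quantity. Convexity and the gradient bound then give

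$$\begin{aligned}\Phi_{t+1}&\le\Phi_t-\frac{2\eta}N\sum_i\mathbb E[F_i(\mathbf w_{t,i})-F_i(\mathbf w^*)]+\eta^2G^2\\&\le\Phi_t-2\eta\,\mathbb E[F(\mathbf w_{t,j})-F(\mathbf w^*)]+5\eta^2G^2.\end{aligned}$$

Summing over $t$ and using convexity bounds the left side of (6) by $R^2/(2\eta T)+5\eta G^2/2=GR\sqrt{5/T}$. ∎

## Appendix D: Proof of Corollary 2

Part (a) follows from Theorems 1(a) and 3 with $T=\lceil20/\epsilon^2\rceil$.

For (b), the vector $\theta$ is an eigenvector of $\mathbf P_0$ with eigenvalue

$$\lambda_2=\tfrac13\big(1+2\cos(2\pi/N)\big)\ge1-4\pi^2/(3N^2).$$

After $n$ communication rounds, the vector of parameters has the form $a\mathbf1+a'\theta$, where

$$0\le a\le1,\qquad\lambda_2^n(1-a)\le a'\le1-a.$$

Indeed, this holds initially and keeps all parameters in $[-1,1]$. A training step maps $(a,a')$ to $((1-\eta)a,(1-\eta)a'+\eta)$, and a communication round maps it to $(a,\lambda_2a')$. Both preserve the claim.

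For $n\le N^2/30$ we have $\lambda_2^n\ge1/2$, so $a'\ge(1-a)/2$. This inequality is preserved by time averaging. Since $F(w)-F(0)=w^2/2$ on $[-1,1]$, the mean excess loss is

$$\frac{a^2}2+\frac{a'^2}4\ge\frac{a^2}2+\frac{(1-a)^2}{16}\ge\frac1{18}.\qquad∎$$

## Appendix E: Proof of Lemma 1

The idea is that paths with different winding numbers must cross, and crossing paths can exchange their endpoints. We express this through total positivity [17].

*1) Crossing inequality.* Extend each $A_s$ periodically to a tridiagonal matrix on $\mathbb Z$. For a product $M$ of consecutive factors, let $\tilde M$ be the product of the extensions. Then $\tilde M(x+N,y+N)=\tilde M(x,y)$ and $M(x,y)=\sum_j\tilde M(x,y+jN)$. Moreover,

$$\tilde M(x,y')\tilde M(x',y)\le\tilde M(x,y)\tilde M(x',y')\qquad(x\le x',\ y\le y').\tag{12}$$

For one factor, the only nontrivial case is $y=x$, $y'=x'=x+1$. There the left side is at most $e^he^{-h}=1$, and the right side is $1$. The Cauchy–Binet formula extends (12) to products.

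*2) Dependence on the boundary.* For nonnegative vectors $u,v$ with $uMv>0$, let $m_h(u,v)=\partial_h\log(uMv)$, with $u,v$ held fixed. This is the mean displacement of a path with boundary weights $u,v$. We claim that

$$|m_h(u,v)-m_h(\mathbf1,\mathbf1)|\le2N.\tag{13}$$

Let $v$ be positive, and let $Y(x)$ be the mean of the law on $\mathbb Z$ proportional to $\tilde M(x,y)v(y)$. By (12) these laws increase with $x$ in the likelihood ratio order, so $Y$ is nondecreasing. Also $Y(x+N)=Y(x)+N$, so the values $Y(x)-x$ lie in an interval of length $N$. Since $m_h(u,v)$ is an average of these values, $|m_h(u,v)-m_h(\mathbf1,v)|\le N$.

The same argument for the transpose gives $|m_h(\mathbf1,v)-m_h(\mathbf1,\mathbf1)|\le N$. Continuity covers nonnegative $v$, which proves (13).

*3) A criterion for closeness.* Put $g(M)=m_{h+b}(\mathbf1,\mathbf1)-m_{h-b}(\mathbf1,\mathbf1)$. We show that $g(M)\ge6N$ implies, at tilt $h$,

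$$M(x,y)M(x',y')\le8e^{Nb}M(x,y')M(x',y)\qquad\text{for all }x,x',y,y'.\tag{14}$$

Assume that the left side is positive. Choose representatives with $x\le x'<x+N$ and $y\le y'<y+N$, and define

$$a_j=\tilde M(x,y+jN),\quad a'_j=\tilde M(x',y'+jN),\quad c_j=\tilde M(x,y'+jN),\quad c'_j=\tilde M(x',y+jN).$$

Applying (12) to rows $x$ and $x+N$ gives $a_ja_k\le a_{j-1}a_{k+1}$ for $j>k$. Hence $(a_j)$ is log-concave with no internal zeros. Let $j_0$ be a mode and $r=\max\{a_{j_0-1},a_{j_0+1}\}/a_{j_0}$. Then $a_{j_0+k}\le r^{|k|}a_{j_0}$ for all $k$.

By (13), applied to unit vectors, the means of the two laws proportional to $a_je^{\pm Nbj}$ differ by at least $(g(M)-4N)/N\ge2$. If $re^{Nb}\le1/3$, each mean would be within $\sum_{k\ge1}k3^{-k}=3/4$ of $j_0$, a contradiction. So $r>e^{-Nb}/3$. Since no term exceeds the fraction $1/(1+r)$ of $\sum_ja_j$,

$$\sum_{j\ne k}a_ja'_k\ge\frac r{1+r}M(x,y)M(x',y')\ge\tfrac14e^{-Nb}M(x,y)M(x',y').\tag{15}$$

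For $j>k$, (12) with rows $x,x'$ gives $a_ja'_k\le c_kc'_j$. For $j<k$, (12) with rows $x',x+N$ gives $a_ja'_k\le c_{k-1}c'_{j+1}$. The left side of (15) is therefore at most $2M(x,y')M(x',y)$, which proves (14).

The diagonal of $M$ is positive, so (14) with $y=x$, $y'=x'$ shows that all entries are positive. It then says that the rows are $(Nb+\log8)$-close. Multiplying on the right by further factors preserves both properties.

*4) Waiting time.* Let $\sigma$ be the first $t$ with $g(A_1\cdots A_t)\ge6N$. Restarting after each such time defines a renewal process. Let $U_n$ count its renewals up to time $n$.

Cut $A_1\cdots A_n$ into the $U_n$ single rounds at which renewals occur and the $U_n+1$ remaining, possibly empty, blocks. Each of these blocks has $g<6N$. By the product rule, $f_n'(h\pm b)$ is a sum of terms $m_{h\pm b}(u,v)$, one for each piece. By (13), a block contributes at most $10N$ to $f_n'(h+b)-f_n'(h-b)$. A single round contributes at most $2$. Thus

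$$f_n'(h+b)-f_n'(h-b)\le11N(U_n+1).$$

The elementary renewal theorem gives $\mathbb EU_n/n\to1/\mathbb E\sigma$, with $1/\infty=0$. Hence $\mathbb E\sigma\le11N/\nu(h,b)$, and Markov's inequality finishes the proof. ∎

## Appendix F: Proof of Lemma 2

For $k=1,2$, put

$$u_{k,s}=u_kA_1\cdots A_s,\qquad v_s=A_{s+1}\cdots A_n\mathbf1,\qquad Y_k=u_{k,s}v_s.$$

Let $\Pi_k$ be the law on paths in $\mathbb Z_N$ proportional to $u_k(X_0)\prod_sA_s(X_{s-1},X_s)$. It is a Markov chain with marginals and transition kernels

$$\pi_{k,s}(x)=\frac{u_{k,s}(x)v_s(x)}{Y_k},\qquad Q_s(x,y)=\frac{A_s(x,y)v_s(y)}{v_{s-1}(x)}.$$

The kernels do not depend on $k$, so $\mu_s=\pi_{1,s}-\pi_{2,s}$ satisfies $\mu_s=\mu_{s-1}Q_s$. The distance to be bounded is $\|\mu_n^+\|_1$. Let $\Pi_k(\ell)$ be the probability that the path uses link $\ell$, and set

$$J=\sum_\ell|\Pi_1(\ell)-\Pi_2(\ell)|=\sum_{s=1}^n\sum_{x\ne y}|\mu_{s-1}(x)|Q_s(x,y).$$

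*1) Upper bound on $J$.* We adapt the influence bound for monotone Boolean functions (see [18]). The same variance mechanism underlies [19] and [11].

The variable $\Lambda=\log(Y_1/Y_2)$ lies in a fixed interval of length $\Delta$. For $\rho$ in that interval, let $\phi=\mathbb 1\{Y_1-e^\rho Y_2>0\}$. Write $\partial_\ell$ for the change caused by switching $I_\ell$ from $0$ to $1$.

For $\ell=(s,x,d)$, the function $\phi$ is monotone in $I_\ell$. Its direction $\varsigma_\ell\in\{\pm1\}$ is the sign of $u_{1,s-1}(x)-e^\rho u_{2,s-1}(x)$, with ties assigned $+1$. This sign depends only on rounds before $s$. The variables $\varsigma_\ell(I_\ell-p)/\sqrt{pq}$ are therefore centered and orthonormal, and their inner products with $\phi$ equal $\sqrt{pq}\,\mathbb E|\partial_\ell\phi|$.

There are $2Nn$ links and $\operatorname{Var}\phi\le1/4$. The Bessel and Cauchy–Schwarz inequalities give

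$$\sum_\ell\mathbb E|\partial_\ell\phi|\le\sqrt{Nn/(2pq)}\le\sqrt{Nn/q}.$$

Integrating over $\rho$ yields $\sum_\ell\mathbb E|\partial_\ell\Lambda|\le\Delta\sqrt{Nn/q}$. If $I_\ell=0$, both $\Pi_k(\ell)$ vanish. If $I_\ell=1$, then

$$|\partial_\ell\Lambda|=\big|\log(1-\Pi_1(\ell))-\log(1-\Pi_2(\ell))\big|\ge|\Pi_1(\ell)-\Pi_2(\ell)|.$$

Hence

$$\mathbb EJ\le\Delta\sqrt{Nn/q}.\tag{16}$$

*2) Lower bound on $J$.* Run the chain $\Pi_1$ with killing. At time $0$ it survives at $x$ with probability $\mu_0^+(x)/\pi_{1,0}(x)$. At time $s\ge1$ it survives at $y$ with probability $\mu_s^+(y)/(\mu_{s-1}^+Q_s)(y)$, where $0/0=0$. These ratios are at most $1$.

The surviving mass at time $s$ is $\mu_s^+$. So the expected number of moves between distinct sites made before killing is at most $J$. Let $\mathcal E$ be the set of paths with fewer than $n/100$ such moves. Then

$$J\ge\frac n{100}\big(\|\mu_n^+\|_1-\Pi_1(\mathcal E)\big).\tag{17}$$

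*3) Paths with few moves.* Scale $u_1$ to have sum $1$. Since $2\cosh h<55$, discounting each move by $1/550$ bounds the total weight of $\mathcal E$ by $(1.1\cdot550^{1/100})^n\le1.18^n$.

Let $r_s(x)$ be the row sums of $A_s$. Consider the walk with initial law $u_1$ and kernels $A_s(x,y)/r_s(x)$, and write $\mathbf E'$ for expectation over this walk. Fix a direction $d$ with $hd\ge0$, and let $U$ count the rounds in which $I_{(s,X_{s-1},d)}=1$. Then

$$Y_1=\mathbf E'\prod_sr_s(X_{s-1})\ge\mathbf E'2^U\ge2^{\mathbf E'U}.$$

Jointly over the walk and the losses, $U$ is binomial with parameters $n$ and $p$. So $\mathbf E'U$ has mean at least $n/2$ and variance at most $n/4$. By Chebyshev's inequality, $Y_1\ge2^{n/3}$ with probability at least $1-9/n$. Therefore

$$\mathbb E\,\Pi_1(\mathcal E)\le9/n+0.94^n\le15/n.$$

Combining this with (16) and (17) proves the lemma. ∎

## Appendix G: Proof of Lemma 3

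Take $q_0\le1/160$ and suppress $h$. Define

$$e^\lambda=1+2p\cosh h,\qquad k(0)=e^{-\lambda},\qquad k(\pm1)=pe^{\pm h-\lambda}.$$

Then $\mathbb EA_s(x,x+d)=e^\lambda k(d)$, $V(h)=k(1)-k(-1)$ and $k(0)\ge1/5$. Put $\Gamma_n=n\lambda-\mathbb Ef_n$ and $\gamma_n=\Gamma_n-\Gamma_{n-1}$.

Relating $\Gamma_n$ to the overlap of two paths is standard [10], and the order $q^2$ corresponds to the weak-disorder free energy estimates of [20]. We need the same order for the derivative in $h$.

*1) Removing one round.* Fix $s\le n$, and let $\mathbb E_s$ average over $A_s$ only. Let $u$ be row $0$ of $A_1\cdots A_{s-1}$, and let $v=A_{s+1}\cdots A_n\mathbf1$. Define

$$S_d=\sum_xu(x)v(x+d),\quad S=\sum_dk(d)S_d,\quad\tilde k(d)=\frac{k(d)S_d}S,\quad D=\sum_dk(d)\log\frac{k(d)}{\tilde k(d)}\ge0.$$

The vector $v$ is independent of $u$, and its law is rotation invariant. Hence $\mathbb E\log S_d=\mathbb Ef_{n-1}$ for every $d$. Since $\mathbb E_sZ_n=e^\lambda S$, the ratio $\xi=Z_n/\mathbb E_sZ_n$ satisfies

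$$-\mathbb E\log\xi=\mathbb ED+\gamma_n,\qquad\mathbb E\log\frac{\tilde k(d)}{k(d)}=-\mathbb ED.\tag{18}$$

For $s=n$ we have $D=0$, so Jensen's inequality gives $\gamma_n\ge0$.

Write $\xi=\tilde k(0)+\sum_\ell I_\ell\beta_\ell$, summing over the links of round $s$. The coefficients $\beta_\ell\ge0$ do not depend on $A_s$, and $\tilde k(0)+p\sum_\ell\beta_\ell=1$. With $B=\sum_\ell\beta_\ell^2\le4$, we have

$$\tilde k(0)\le\xi\le2,\qquad\mathbb E_s(\xi-1)^2\le qB,\qquad\mathbb E_s|\xi-1|\le2q.\tag{19}$$

The entropy of $k$ is at most $\log3$, so $\log(1/\tilde k(0))\le5(D+\log3)$. The quantity $\xi-1-\log\xi$ is at most $(\xi-1)^2$ when $\xi\ge1/2$. Otherwise it is at most $\log(1/\tilde k(0))$, and $4(\xi-1)^2\ge1$. Thus

$$0\le\xi-1-\log\xi\le(23+20D)(\xi-1)^2.\tag{20}$$

By (18)–(20), $\mathbb ED+\gamma_n\le23q\,\mathbb EB+80q\,\mathbb ED$. Therefore

$$\tfrac12\mathbb ED+\gamma_n\le23q\,\mathbb EB.\tag{21}$$

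*2) Mean displacement in one round.* Let $d_\ell$ be the direction of $\ell$ and put $\zeta=\sum_\ell d_\ell I_\ell\beta_\ell$. Then $|\zeta|\le\xi$, $\mathbb E_s\zeta=\tilde k(1)-\tilde k(-1)$, and

$$\langle X_s-X_{s-1}\rangle=\frac\zeta\xi=\zeta-\zeta(\xi-1)+\frac\zeta\xi(\xi-1)^2.$$

The $\mathbb E_s$-mean of each of the last two terms is at most $qB$ in absolute value.

By (18) and $e^x\ge1+x$, we have $\mathbb E\tilde k(d)\ge k(d)(1-\mathbb ED)$. Both $k$ and $\mathbb E\tilde k$ sum to one, so $\sum_d|\mathbb E\tilde k(d)-k(d)|\le2\,\mathbb ED$. With (21), this gives

$$|\mathbb E\langle X_s-X_{s-1}\rangle-V(h)|\le94q\,\mathbb EB.\tag{22}$$

*3) Overlap.* Restore the index $s$ and let $\Omega_n=q\sum_{s\le n}\mathbb EB_s$. We show that

$$\Omega_n\le C\psi(n).\tag{23}$$

Summing (21) over $s$ gives $n\gamma_n\le23\Omega_n$ for every $n$. Hence $\Gamma_n\le23\sum_{j\le n}\Omega_j/j$.

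Let $L$ count the links shared by two paths drawn independently from $\langle\cdot\rangle$. A path uses $\ell$ with probability $I_\ell\beta_\ell/\xi$. Since $\xi\le2$ and $p\ge1/2$, we get $\Omega_n\le8q\,\mathbb E\langle L\rangle$. For $\vartheta>0$, two applications of Jensen's inequality give

$$\vartheta\,\mathbb E\langle L\rangle\le\log\mathbb E\big[Z_n^2\langle e^{\vartheta L}\rangle\big]-2\,\mathbb Ef_n\le\log\mathbf E\big[(e^\vartheta/p)^{L'}\big]+2\Gamma_n.\tag{24}$$

Here $\mathbf E$ refers to two independent walks on $\mathbb Z_N$ with step law $k$, and $L'$ counts their meetings at times $0,\dots,n-1$. The last inequality holds because a shared link contributes $p$ instead of $p^2$, and it must start at a meeting.

Take $\vartheta=1472\bar q$. The probabilities $k(d)$ are bounded below, so the Fourier transform of $k$ satisfies $|\hat k(\omega)|^2\le e^{-c\omega^2}$ on $[-\pi,\pi]$. From any starting points, the probability of meeting at time $t$ is therefore at most

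$$\frac1N\sum_{j=0}^{N-1}|\hat k(2\pi j/N)|^{2t}\le C\big((t+1)^{-1/2}+N^{-1}\big).$$

Expand $(e^\vartheta/p)^{L'}$ in powers of $e^\vartheta/p-1\le C\bar q$. The Markov property and $1/N\le\bar q$ bound its mean by $\sum_{j\ge0}(C_3\psi(n))^j$, with $C_3$ absolute.

For a small absolute $c$ and $n\le n_0=\lfloor c/\bar q^2\rfloor$, we have $C_3\psi(n)\le1/2$. The mean is then at most $2$, and its logarithm is at most $2C_3\psi(n)$. Decreasing $q_0$ ensures $n_0\ge1$. For $n>n_0$, splitting time into blocks bounds the logarithm by $\lceil n/n_0\rceil\log2\le C\psi(n)$.

Substituting in (24), we obtain

$$\Omega_n\le C_4\psi(n)+\frac{\Gamma_n}{92}\le C_4\psi(n)+\frac14\sum_{j\le n}\frac{\Omega_j}j.$$

Since $\sum_{j\le n}\psi(j)/j\le2\psi(n)$, the number $a=\max_{j\le n}\Omega_j/\psi(j)$ satisfies $a\le C_4+a/2$. This proves (23). Summing (22) over $s$ now proves (7).

*4) Fluctuations.* Put $\chi_s=f_n-\mathbb E_sf_n=\log\xi_s-\mathbb E_s\log\xi_s$. Then

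$$f_n-\mathbb Ef_n=\sum_{s=1}^n\mathbb E[\chi_s\mid A_1,\dots,A_s].$$

Split $\chi_s$ into $\chi_s\mathbb 1\{D_s\le1\}$ and $\chi_s\mathbb 1\{D_s>1\}$. Since $D_s$ does not depend on $A_s$, each part gives a sum of martingale differences.

By (20) and $|\xi_s-1|\le1$, we have $|\log\xi_s|\le(24+20D_s)|\xi_s-1|$. By (19), the first sum therefore has second moment at most $C\Omega_n$. By (19) and (21), the second sum has mean absolute value at most $Cq\sum_s\mathbb ED_s\le Cq\Omega_n$. Together with (23), this proves (8). ∎
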